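# The Online Cost of Deficient Support in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy learning in contextual bandits from a log with deficient support and a limited number of online reward observations. With no assumption on the rewards beyond boundedness, we determine the minimax regret up to universal constants. The result covers every distribution of the logging propensities, every log size and every budget. It holds whenever the number $N$ of policies exceeds a fixed power of $K\log T$, for $K$ actions and horizon $T$.

The answer depends on what is known about the logging policy. Suppose a large log misses $u$ actions per context. If the logging policy can be evaluated at new contexts, an $\epsilon$-optimal policy costs $\Theta(u\ln N/\epsilon^2)$ online explorations. If only the logged propensities are available, it costs $\Theta(\min\{K,u/\epsilon\}\ln N/\epsilon^2)$, and for large $K$ the optimal regret grows as $T^{2/3}$. Thus an unknown support can be repaired at a cost independent of $K$, but with a worse exponent. Without propensities, the log does not help in the worst case. With a correct reward model, the faster rate returns and no propensities are needed.

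## 1 Introduction

Recommender systems and search engines produce large logs of contexts, actions and rewards. Each record usually also holds the *propensity*, the probability with which the system chose that action. Inverse propensity scoring (IPS) uses these numbers to learn a new policy without modeling the reward (Swaminathan and Joachims, 2015).

IPS says nothing about actions that the logging policy never takes. Sachdeva et al. (2020) showed that this *deficient support* can make offline learning fail. Tran-The et al. (2021) proposed to repair it with online exploration. They asked how to do this with as few explorations as possible, and when the combination beats purely online learning. Their analysis assumes linear rewards and bounds the regret in terms of the number of explorations that the algorithm happens to make. It does not determine how many are necessary.

Without a reward model, a further difficulty appears. The natural repair is to explore the unsupported actions of the current context. But a log of propensities does not say which actions these are. They can vary arbitrarily with the context, and the system that wrote the log may no longer be available. It is then unclear whether the log saves any exploration at all.

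We settle these questions in the minimax sense. The table shows a special case: a large log, $u$ unsupported actions per context, all other propensities at least $1/(2K)$, and $d=\ln N$. Every entry is tight up to universal constants, with regret capped at $T$.

| Available to the learner | Explorations for error $\epsilon$ | Regret with no budget limit |
|---|---|---|
| The logging policy | $ud/\epsilon^2$ | $\sqrt{udT}$ |
| Logged propensities | $\min\{K,u/\epsilon\}\,d/\epsilon^2$ | $\min\{\sqrt{KdT},(ud)^{1/3}T^{2/3}\}$ |
| No propensities | $Kd/\epsilon^2$ | $\sqrt{KdT}$ |
| A reward model, no propensities | $ud/\epsilon^2$ | $\sqrt{udT}$ |

The paper makes four contributions.

- We give formulas for the minimax regret under every distribution of propensities, both for a known logging policy and for logged propensities (Section 3.2).
- We give algorithms that attain them. For logged propensities, one untuned algorithm is optimal for all distributions at once (Sections 4.1 and 4.2).
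- We give an oracle-efficient repair that uses one online batch, and we show that a reward model can replace knowledge of the logging policy (Sections 4.3 and 4.4).
- We prove matching lower bounds against all adaptive learners (Section 5).

## 2 Related Works

The closest model-free work is that of Tucker and Joachims (2022). They choose additional data to minimize the variance of a balanced IPS estimator, and their method evaluates the logging policy at new contexts. Yan et al. (2018) study active classification with logged labels. Gabbianelli et al. (2022) run exponential weights on off-policy feedback alone.

Offline data has also been combined with online learning in multi-armed bandits (Cheung and Lyu, 2024), linear bandits (Vijayan et al., 2026; Chandak et al., 2026) and reinforcement learning (Wagenmaker and Pacchiano, 2023; Tan and Xu, 2024). These works assume a correct model. To our knowledge, the model-free minimax rates and the gap between the first two rows of the table are new.

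We use several existing ideas. Our first two algorithms build on EXP4 (Auer et al., 2002). Underestimating the losses of unlikely actions goes back to Allenberg et al. (2006) and Kocák et al. (2014). Exploration over lists is used in bandit classification by Hanneke et al. (2026). Section 4.4 adapts Feel-Good Thompson sampling (Zhang, 2022). Lower bounds from random expert advice appear in Kale (2014), Ito (2024) and Chase et al. (2025). Hiding a dependence between propensities and rewards in a rich context is the idea of Robins and Ritov (1997).

## 3 Problem Setting

### 3.1 Contextual Bandit

The actions are $\mathcal A=\{1,\dots,K\}$, with $K\ge2$. An instance consists of:

- a distribution $P$ on a standard Borel space of contexts;
- reward distributions on $[0,1]$, with means $f^*(x,a)$;
- a logging policy $\mu(a|x)$;
- a known class $\Pi$ of at most $N$ deterministic policies.

We take $N\ge3$ and write $d=\ln N$. The value of a policy is $V(\pi)=\mathbb E f^*(x,\pi(x))$, and $\pi^*$ maximizes it over $\Pi$.

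The log contains $n\ge1$ independent records $(x_i^\mu,a_i^\mu,r_i^\mu)$ generated by $P$ and $\mu$. There are then $T$ online rounds. In round $t$ the learner sees a fresh context $x_t\sim P$, plays $a_t$, and decides whether to observe the reward. Following Tran-The et al. (2021), we call each observation an *online exploration*, or a *call*. The expected number of calls must be at most $Q$ on every instance, where $Q\in\{1,\dots,T\}$.

#### 3.1.1 Performance Measure

The regret, and the error of a final policy $\hat\pi$, are
$$R_T=TV(\pi^*)-\mathbb E\sum_{t=1}^T f^*(x_t,a_t),\qquad e_T=V(\pi^*)-\mathbb E V(\hat\pi).$$
The policy $\hat\pi$ may be randomized and need not belong to $\Pi$. Returning the decision rule of a uniformly random round gives $e_T=R_T/T$, so every regret bound is also an error bound. Our lower bounds hold for each measure separately. The letters $c,C$ denote positive universal constants.

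### 3.2 Support Deficiency

Let $\mathcal U(x)=\{a:\mu(a|x)=0\}$. We consider three levels of knowledge.

- **Known logger:** the learner sees $\mu(\cdot|x)$ at every logged and online context.
- **Logged propensities:** it sees only the numbers $\mu_i=\mu(a_i^\mu|x_i^\mu)$.
- **No propensities:** it sees no values of $\mu$.

**Definition 1 (Profile).** Let $m(x)=(m_1\le\dots\le m_K)$ be the entries of $\mu(\cdot|x)$ in increasing order. The *profile* $\rho$ is the law of $m(x)$.

The profile says how much support is missing, but not where. For $\lambda>0$, define the *deficiency* of a propensity $z$ by
$$b_\lambda(z)=\min\{1,\lambda/(nz)\},\qquad b_\lambda(0)=1.$$
When $\lambda$ and the sorted vector $m$ are clear, we write
$$b_j=b_\lambda(m_j),\qquad \bar b_j=\frac{b_1+\dots+b_j}{j}\quad(j\le K),\qquad b_{K+1}=\bar b_{K+1}=0.$$
Both sequences are nonincreasing in $j$ and nondecreasing in $\lambda$.

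A *design* consists of $\lambda>0$ and measurable functions $k(m)\in\{0,\dots,K\}$ and $s(m)\in[0,1]$ with $T\,\mathbb E_\rho s\le Q$. Here $k$ is the number of actions learned online and $s$ is the probability of a call. With the convention $0/0=0$, its cost is
$$\Phi(\lambda,k,s)=\frac d\lambda+\mathbb E_\rho\Big[b_{k(m)+1}+\frac{\lambda k(m)}{Ts(m)}\Big].$$

**Definition 2 (Rates).** The rates for a known logger and for logged propensities are
$$\epsilon_{\rm kn}=\inf_{\text{designs}}\Phi,\qquad 
\epsilon_{\rm lp}=\inf_{\lambda>0,\;k\in\{0,\dots,K\}}\Big\{\frac d\lambda+\mathbb E_\rho\,\bar b_{k+1}+\frac{\lambda k}{Q}\Big\}.$$

We have $\epsilon_{\rm kn}\le\epsilon_{\rm lp}\le1$. In the first rate, learning $k$ actions online removes the $k$ largest deficiencies. In the second, they remain in an average.

**Proposition 1.** Let $n'=\max\{n,Q\}$. Every design satisfies
$$\Phi\ge \frac d\lambda+\frac12\min\Big\{1,\frac{\lambda K}{4n'}\Big\}.$$
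Consequently $\epsilon_{\rm kn}\ge\frac12\min\{1,\sqrt{Kd/n'}\}$.

Our running example is the class $\mathcal C(u)$, for $u\in\{1,\dots,K-1\}$. It contains the instances with $\mathbb E|\mathcal U(x)|\le u$ whose positive propensities are all at least $1/(2K)$. The logging policies in the experiments of Tran-The et al. (2021) are of this kind.

## 4 Policy Learning Algorithms

This section states the algorithms and their guarantees. The proofs are in the Supplementary Material.

### 4.1 Split-EXP4 Algorithm

The first algorithm learns the actions in a set $H(x)$ online and all other actions from the log. Given a design and a known logger, $H(x)$ consists of the $k(m(x))$ actions of least propensity, and $s(x)=s(m(x))$. Ties are always broken by index.

**Algorithm 1 (Split-EXP4).** Let $w_1$ be uniform on $\Pi$. For stages $i=1,\dots,n$:

1. Set $p_i(a|x)=\sum_\pi w_i(\pi)\mathbf 1\{\pi(x)=a\}$.
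2. Serve a $\mathrm{Poisson}(T/n)$ number of online rounds. In each, play $a_t\sim p_i(\cdot|x_t)$ and call with probability $s(x_t)$.
3. Set $w_{i+1}(\pi)\propto w_i(\pi)e^{-X_i(\pi)}$, where
$$X_i(\pi)=\frac\lambda n\,\frac{(1-r_i^\mu)\mathbf 1\{\pi(x_i^\mu)=a_i^\mu\notin H(x_i^\mu)\}}{\mu_i}
+\frac\lambda T\sum_{\text{calls }t\text{ of stage }i}\frac{(1-r_t)\mathbf 1\{\pi(x_t)=a_t\in H(x_t)\}}{s(x_t)\,p_i(a_t|x_t)}.$$

Stop once $T$ rounds have been served. If rounds remain after stage $n$, play them with policies drawn from $\frac1n\sum_{i\le n}w_i$ and make no calls.

If $n<Q$, the algorithm instead runs in *online mode*. It replaces $n$ by $Q$ and uses $H\equiv\mathcal A$, $s\equiv Q/T$ and $\lambda=\sqrt{Qd/K}$. This mode never reads the log.

**Theorem 1.** With a known logger and any design, Split-EXP4 respects the budget and satisfies $R_T\le10\,T\Phi(\lambda,k,s)$. A near-optimal design therefore gives $R_T\le CT\epsilon_{\rm kn}$.

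### 4.2 Top-EXP4 Algorithm

With logged propensities only, we cannot find the actions of least propensity. Instead we learn online the $k$ actions that *the learner itself* is most likely to play.

This works because IPS assigns zero loss to an unsupported action. That bias can only favor $\pi^*$, so the learner pays for it only on its own action distribution. Each action outside its top $k$ has probability at most $1/(k+1)$. Hence $u$ unsupported actions cost at most $u/(k+1)$ per round, wherever they are. This cost can also be estimated from the log, which lets the algorithm tune itself.

**Algorithm 2 (Top-EXP4).** If $n<Q$, use online mode. Otherwise run Algorithm 1 with $s\equiv Q/T$, grouping its $n$ stages into epochs $j=0,1,\dots$ as follows.

1. At the start of epoch $j$, reset the weights to uniform and set
$$\epsilon_j=2^j\sqrt{d/n},\qquad \lambda=d/\epsilon_j,\qquad k=\min\{K,\lfloor Q\epsilon_j^2/d\rfloor\}.$$
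2. In stage $i$, let $H(x)=H_i(x)$ be the $k$ most likely actions under $p_i(\cdot|x)$.
3. After stage $i$, compute
$$Z_i=\sum_{a\notin H_i(x_i^\mu)}p_i(a|x_i^\mu)-\mathbf 1\{a_i^\mu\notin H_i(x_i^\mu)\}\,\frac{p_i(a_i^\mu|x_i^\mu)\,(1-b_\lambda(\mu_i))}{\mu_i}.$$
End the epoch once the sum of its $Z_i$ exceeds $5n\epsilon_j$.

**Theorem 2.** Top-EXP4 uses only logged propensities and respects the budget. On every instance, it satisfies $R_T\le84\,T\epsilon_{\rm lp}$.

**Remark 1.** The algorithm is given neither $P$ nor the profile, and it never estimates $\mathcal U(x)$. On $\mathcal C(u)$ with $n\ge CKd/\epsilon^2$, it reaches error $\epsilon$ with $O(ud/\epsilon^3)$ calls, however large $K$ is.

### 4.3 List-Repair Algorithm

Top-EXP4 keeps a weight for each policy. If only the final policy matters, a larger log lets us avoid this. We use a standard optimization oracle, which maximizes $\sum_i y_i(\pi(x_i))$ over $\Pi$ for given contexts $x_i$ and vectors $y_i\in\mathbb R^K$. For a list $\mathcal L$ of policies, let $\mathcal L(x)=\{\pi(x):\pi\in\mathcal L\}$.

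**Algorithm 3 (List-Repair).** Given $u$ and $\epsilon,\alpha\in(0,1)$, set $k=\lceil u/\epsilon\rceil$, $D=\ln(8Nk/\alpha)$ and $\mathcal L=\emptyset$. Split the log into blocks of size $\lceil CKD/\epsilon^2\rceil$.

1. Repeat at most $k$ times. On a fresh block, maximize the average $\hat g(\pi)$ of
$$\mathbf 1\{\pi(x_i^\mu)\notin\mathcal L(x_i^\mu)\}\big(1-\mathbf 1\{\pi(x_i^\mu)=a_i^\mu\}/\mu_i\big).$$
If the maximum exceeds $2\epsilon$, add the maximizer to $\mathcal L$. Otherwise leave the loop.
2. If $\mathcal L\ne\emptyset$, make $\lceil C\min\{k,K\}D/\epsilon^2\rceil$ calls, with $a_t$ uniform on $\mathcal L(x_t)$.
3. Return the policy that maximizes the sum of two averages. The first is the online average of $r_t|\mathcal L(x_t)|\mathbf 1\{\pi(x_t)=a_t\}$, taken as zero if $\mathcal L=\emptyset$. The second is the average, over a fresh block, of $r_i^\mu\mathbf 1\{\pi(x_i^\mu)=a_i^\mu\notin\mathcal L(x_i^\mu)\}/\mu_i$.

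**Theorem 3.** On $\mathcal C(u)$, List-Repair uses at most $k+1$ blocks and $k+1$ oracle queries. With probability at least $1-\alpha$, it returns a policy with $V(\hat\pi)\ge V(\pi^*)-7\epsilon$.

### 4.4 Model-Based Algorithm

Now suppose that $f^*$ belongs to a known class $\mathcal F$ of at most $N$ functions with values in $[0,1]$. Let $\Pi$ consist of one greedy policy $\pi_f$ for each $f\in\mathcal F$.

**Algorithm 4.** Run Algorithm 1 with weights on $\mathcal F$, with $s\equiv Q/T$, and with
$$X_i(f)=\frac1{16}\sum_{(x,a,r)}(f(x,a)-r)^2-\frac\lambda n\max_af(x_i^\mu,a).$$
The sum runs over logged record $i$ and the calls of stage $i$. If $n<Q$, use the original online mode on $\Pi$.

**Theorem 4.** Algorithm 4 uses no propensities and respects the budget. For every function $k(m)$, it satisfies $R_T\le88\,T\Phi(\lambda,k,Q/T)$.

**Remark 2.** The choice $s\equiv Q/T$ is optimal when $Q=T$ or when $\rho$ is a point mass. In those cases a suitable $\lambda$ gives the known-logger rate $\epsilon_{\rm kn}$.

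## 5 Lower Bounds

The source of the exponent $2/3$ is easiest to see informally with constant policies. At each context, let a random set of $u$ among the first $k$ actions be unsupported. Let one action be better, but only at contexts where it is unsupported. The log then carries no information about which action this is. Online, the learner cannot recognize those contexts, so it faces a $k$-armed bandit with gap about $u/k$. Choosing $k\approx(u^2T)^{1/3}$ gives regret about $u^{1/3}T^{2/3}$.

The next theorem gives the sharp bound for every profile. It assumes
$$N\ge(K\ln(3T))^{C_0}\tag{A}$$
for a universal constant $C_0$. Equivalently, $d\ge C_0(\ln K+\ln\ln(3T))$. There is no restriction on $n$.

**Theorem 5.** Assume (A). Fix any profile $\rho$ and any learner that respects the budget. All suprema below are over instances with profile $\rho$.

(a) With a known logger, $\sup R_T\ge cT\epsilon_{\rm kn}$ and $\sup e_T\ge c\,\epsilon_{\rm kn}$. This holds even if the learner knows $P$ and a class of $N$ reward functions containing $f^*$.

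(b) With logged propensities, $\sup R_T\ge cT\epsilon_{\rm lp}$ and $\sup e_T\ge c\,\epsilon_{\rm lp}$. This holds even if the learner knows $P$ and $\rho$, and each record contains the whole vector $\mu(\cdot|x_i^\mu)$.

Together with Theorems 1 and 2, this shows that **the minimax regrets are $\Theta(T\epsilon_{\rm kn})$ and $\Theta(T\epsilon_{\rm lp})$ for every profile**.

**Proposition 2.** Assume (A). With no propensities, every learner that respects the budget has $\sup R_T/T$ and $\sup e_T$ at least $c\min\{1,\sqrt{Kd/Q}\}$. This holds for every $n$, even when all propensities lie in $[\frac1{2K},\frac3{2K}]$.

**Corollary 1.** Assume (A). Up to universal constants, the minimax values of $R_T/T$ and of $e_T$ on $\mathcal C(u)$ equal the following quantities, capped at $1$:

| Setting | Rate |
|---|---|
| Known logger, or a reward model | $\sqrt{ud/Q}+\sqrt{Kd/(n+Q)}$ |
| Logged propensities | $\min\big\{\sqrt{Kd/Q},\ (ud/Q)^{1/3}+\sqrt{Kd/(n+Q)}\big\}$ |
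| No propensities | $\sqrt{Kd/Q}$ |

The table in Section 1 follows by taking $n$ large and $\epsilon$ below a universal constant.

**Remark 3.** With logged propensities, a large log reduces the order of the number of explorations exactly when $u/K\ll\epsilon$. The fraction of unsupported actions must be small compared with the target accuracy. With a known logger, $u/K\ll1$ is enough.

**Remark 4.** Without a log, a reward model does not improve the worst-case regret, apart from logarithmic factors (Agarwal et al., 2012). Corollary 1 shows that deficient support creates a polynomial gap between the two settings.

**Remark 5.** The third algorithm of Tran-The et al. (2021) reuses logged contexts online. Suppose that this is allowed, that $n\ge2T$, and that records contain whole propensity vectors. We can use $T$ logged contexts as the online stream and the other records as the log, so Theorem 1 applies. By Theorem 5(b), the same records give only $\epsilon_{\rm lp}$ on fresh contexts. Replay can therefore change the exponent.

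## 6 Conclusion

We determined the minimax trade-off among logged data, online explorations and regret under deficient support. Logged propensities suffice to remove the number of actions from the online cost. The square-root rate in $u$ is attainable with a known logger or a reward model, and not with logged propensities alone.

Our rates are worst-case over policy classes of a given size, and the budget holds in expectation. Rates for individual classes, and an oracle-efficient algorithm with optimal regret, remain open.

# Supplementary Material

## A Proof of Proposition 1

By Markov's inequality, $Ts(m)\le2Q$ with probability at least $1/2$. Consider such an $m$.

- If $k(m)\ge K/2$, then $\lambda k/(Ts)\ge\lambda K/(4Q)$.
- Otherwise $m_{k+1}\le1/(K-k)\le2/K$, so $b_{k+1}\ge\min\{1,\lambda K/(2n)\}$.

This proves the first claim. The second follows from $d/\lambda+\lambda K/(8n')\ge\sqrt{Kd/(2n')}$. ∎

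## B Proof of Theorem 1

Write $\eta=\lambda/n$, $\ell=1-f^*$ and $L(\pi)=1-V(\pi)$. Extend $L$ linearly to distributions $w$ on $\Pi$, and let $\mathrm{gap}(w)=L(w)-L(\pi^*)\in[0,1]$.

For the analysis, let all $n$ stages run even if they pass round $T$, and put
$$G=\frac1n\,\mathbb E\sum_{i=1}^n\mathrm{gap}(w_i).$$
Gaps are nonnegative, so the rounds served within stages contribute at most $TG$ to the regret. The remaining rounds also contribute at most $TG$. Thus, for Algorithms 1, 2 and 4,
$$R_T\le2TG.\tag{1}$$
The expected number of calls is at most $T\,\mathbb Es\le Q$.

Let $H_i$ be the set used in stage $i$. Define the offline and online costs
$$\beta_i=\mathbb E_x\sum_{a\notin H_i(x)}p_i(a|x)\,b_\lambda(\mu(a|x)),\qquad \nu_i=\mathbb E_x\frac{\lambda|H_i(x)|}{Ts(x)}.$$

**Lemma 1.** Let $\mathcal I$ be a run of consecutive stages that starts from uniform weights and uses one value of $\lambda$. Suppose that $H_i$ and the event $\{i\in\mathcal I\}$ are determined before stage $i$. Conditionally on the history before the run,
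$$\mathbb E\sum_{i\in\mathcal I}\mathrm{gap}(w_i)\le\frac{nd}\lambda+\mathbb E\sum_{i\in\mathcal I}\Big(\beta_i+\nu_i+\frac\eta2\Big).$$

*Proof.* Condition on the history before stage $i$. The importance weights are exact, except that unsupported actions outside $H_i$ contribute zero. Hence
$$\mathbb EX_i(\pi)\le\eta L(\pi).\tag{2}$$

Write $X_i=X^{\rm off}+X^{\rm on}$ for the two terms, which are independent. We use $1-e^{-y}\ge y(1-\min\{1,y\})$ for $y\ge0$. Since $X^{\rm off}\le\eta/\mu_i$,
$$A(\pi):=\mathbb E[1-e^{-X^{\rm off}(\pi)}]\ge\eta\,\mathbb E_x\Big[\mathbf 1\{\pi(x)\notin H_i(x)\}\big(\ell(x,\pi(x))-b_\lambda(\mu(\pi(x)|x))\big)\Big].$$
This covers unsupported actions too, since for them $\ell-b_\lambda\le0$.

Let $Y(\pi)$ be the contribution of one served round to $X^{\rm on}(\pi)$. The number of rounds is Poisson, so $\mathbb Ee^{-X^{\rm on}(\pi)}=e^{-B(\pi)}$, where
$$B(\pi):=\frac Tn\,\mathbb E[1-e^{-Y(\pi)}]\ge\eta\,\mathbb E_x\Big[\mathbf 1\{\pi(x)\in H_i(x)\}\Big(\ell(x,\pi(x))-\frac{\lambda}{Ts(x)p_i(\pi(x)|x)}\Big)\Big].$$
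Also $0\le A+B\le\mathbb EX_i\le\eta$. Therefore
$$\mathbb Ee^{-X_i(\pi)}=(1-A)e^{-B}\le e^{-(A+B)}\le1-A-B+\eta^2/2.$$
Average over $\pi\sim w_i$ and use $\ln z\le z-1$:
$$\mathbb E\ln\sum_\pi w_i(\pi)e^{-X_i(\pi)}\le-\eta\big(L(w_i)-\beta_i-\nu_i-\eta/2\big).\tag{3}$$

The logarithms telescope over $\mathcal I$, and their sum is at least $-d-\sum_{i\in\mathcal I}X_i(\pi^*)$. Take expectations, apply (2) and (3), and divide by $\eta$. ∎

**Online mode.** Here $\beta_i=0$, and Lemma 1 gives $G\le d/\lambda+\lambda K/Q+\lambda/(2Q)$. By (1) and $R_T\le T$,
$$R_T\le5T\min\{1,\sqrt{Kd/Q}\}.\tag{4}$$
If $n<Q$, this is at most $10T\epsilon_{\rm kn}$ by Proposition 1. This proves Theorems 1, 2 and 4 when $n<Q$.

**The case $n\ge Q$.** The choice of $H$ gives $\beta_i\le\mathbb E\,b_{k(m)+1}$. By Lemma 1 and $G\le1$,
$$G\le\Phi+\min\{1,\eta/2\}\le3\Phi,$$
where the last step uses Proposition 1 and $K\ge2$. Now apply (1). ∎

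## C Proof of Theorem 2

We may assume $n\ge Q$. We may also assume $d\le n$, since otherwise $\epsilon_{\rm lp}\ge1/2$ by Proposition 1. In epoch $j$,
$$d/\lambda=\epsilon_j,\qquad\nu_i\le\epsilon_j,\qquad\eta=\frac d{n\epsilon_j}\le\min\{1,\epsilon_j\},\qquad n\epsilon_j\ge1.$$

**The statistic $Z_i$.** Condition on the history before stage $i$. Since $1-b_\lambda(0)=0$,
$$\mathbb E[Z_i\mid x_i^\mu=x]=\sum_{a\notin H_i(x)}p_i(a|x)\,b_\lambda(\mu(a|x))\in[0,1].$$
Thus $\mathbb EZ_i=\beta_i$. Whenever $b_\lambda(z)<1$, we have $1/z=b_\lambda(z)/\eta$. So the subtracted term in $Z_i$ has second moment at most $\beta_i/\eta$. The law of total variance gives
$$\mathrm{Var}(Z_i)\le\beta_i+\beta_i/\eta\le2\beta_i/\eta.\tag{5}$$

**The cost of one epoch.** Since $Z_i\le1$, the sum of the $Z_i$ over epoch $j$ is at most $5n\epsilon_j+1\le6n\epsilon_j$. Given that the epoch starts, the expected sum of its $\beta_i$ is therefore at most $6n\epsilon_j$. By Lemma 1, the expected sum of its gaps is at most $9n\epsilon_j$.

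**Epochs with $\epsilon_j>\epsilon_{\rm lp}$.** Choose $(\lambda',k')$ whose objective in Definition 2 is below $\epsilon_j$. Then $\lambda'\ge d/\epsilon_j=\lambda$ and $k'\le Q\epsilon_j/\lambda'\le Q\epsilon_j^2/d$. Hence $k'\le k$, and monotonicity gives $\mathbb E\,\bar b_{k+1}\le\epsilon_j$ at the parameter $\lambda$.

The probabilities $p_i(a|x)$ outside $H_i(x)$ are at most $1/(k+1)$ each and sum to at most one. Their weighted sum of deficiencies is thus at most the average of the $k+1$ largest deficiencies. It is zero if $k=K$. So $\beta_i\le\mathbb E\,\bar b_{k+1}\le\epsilon_j$ throughout the epoch.

For the next epoch to start, the martingale $\sum(Z_i-\beta_i)$ must exceed $4n\epsilon_j$. By (5) and Doob's maximal inequality, this has conditional probability at most
$$\frac{2n\epsilon_j/\eta}{16n^2\epsilon_j^2}=\frac1{8d}\le\frac18.$$

**Summing the epochs.** Let $j^*$ be the first index with $\epsilon_{j^*}>\epsilon_{\rm lp}$. Then $\epsilon_{j^*}\le2\epsilon_{\rm lp}$; when $j^*=0$ this follows from Proposition 1. Therefore
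$$G\le9\Big(\sum_{j\le j^*}\epsilon_j+\sum_{l\ge1}8^{-l}2^l\epsilon_{j^*}\Big)\le21\,\epsilon_{j^*}\le42\,\epsilon_{\rm lp}.$$
Apply (1). ∎

## D Proof of Theorem 3

Each average is computed from fresh data once the list is fixed. Its summands have absolute value and second moment at most $B$, where $B=2K$ for logged data and $B=\min\{k,K\}$ for online data. By Bernstein's inequality, an average of at least $CBD/\epsilon^2$ such terms is within $\epsilon$ of its mean, except with probability $2e^{-D}$. There are at most $N(k+2)$ averages. So all are accurate with probability at least $1-\alpha$, and we work on this event.

The mean of $\hat g(\pi)$ is
$$g(\pi)=\Pr\big[\pi(x)\in\mathcal U(x)\setminus\mathcal L(x)\big].$$
Adding $\pi$ to the list increases $\mathbb E|\mathcal U(x)\cap\mathcal L(x)|$ by exactly $g(\pi)$. Every added policy has $g(\pi)>\epsilon$, and the total cannot exceed $u\le k\epsilon$. So fewer than $k$ policies are added, and the loop exits through its test. At that point $g(\pi)\le3\epsilon$ for all $\pi$.

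The mean of the final objective counts all rewards of $\pi$ except those on $\mathcal U(x)\setminus\mathcal L(x)$. It therefore lies in $[V(\pi)-3\epsilon,V(\pi)]$. The objective is within $2\epsilon$ of its mean, so its maximizer is $7\epsilon$-optimal. ∎

## E Proof of Theorem 4

Assume $n\ge Q$, and let $\eta=\lambda/n$. Proposition 1 gives $\Phi\ge\min\{1/2,\eta/4\}$. If $\eta>1/4$, the claim follows from $R_T\le T$. So assume $\eta\le1/4$, in which case $\eta\le4\Phi$.

Subtract $X_i(f^*)$ from every $X_i(f)$, which does not change the weights. Condition on the history before stage $i$. Put $\Delta_f=f-f^*$ and
$$D_f=\mathbb E_x\sum_a\mu(a|x)\Delta_f(x,a)^2,\qquad D_f'=\mathbb E_x\sum_ap_i(a|x)\Delta_f(x,a)^2,$$
$$g_f=\mathbb E_x\big[\max_af(x,a)-\max_af^*(x,a)\big],\qquad A_f=\frac{D_f+(Q/n)D'_f}{32}\le\frac1{16}.$$

**The potential.** For one observation, let $\xi=(f(x,a)-r)^2-(f^*(x,a)-r)^2$. Then $|\xi|\le1$, $\mathbb E[\xi\mid x,a]=\Delta_f^2$ and $\xi^2\le4\Delta_f^2$. We use $e^z\le1+z+z^2$ for $|z|\le1$.

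The logged record, including the maximum term, contributes a factor of at most $1-D_f/32+\eta g_f+2\eta^2$ to $\mathbb Ee^{-X_i(f)}$. The $\mathrm{Poisson}(Q/n)$ calls contribute a factor of at most $\exp(-(Q/n)D'_f/32)$. Hence
$$\mathbb Ee^{-X_i(f)}\le\exp(-A_f+\eta g_f+2\eta^2)\le1-A_f/2+\eta g_f+7\eta^2.$$
Telescoping as in Lemma 1, with $X_i(f^*)=0$, gives
$$\frac1n\,\mathbb E\sum_i\sum_fw_i(f)\Big(\frac{A_f}{2\eta}-g_f\Big)\le\frac d\lambda+7\eta.\tag{6}$$

**The gap.** We have
$$\mathrm{gap}(w_i)=\sum_fw_i(f)\big(\mathbb E_x\Delta_f(x,\pi_f(x))-g_f\big).$$
For the analysis only, let $H(x)$ be the $k(m(x))$ actions of least propensity. Put $a=\pi_f(x)$. The arithmetic–geometric mean inequality and $|\Delta_f|\le1$ give
$$\Delta_f(x,a)\le\begin{cases}\dfrac{\mu(a|x)\Delta_f(x,a)^2}{64\eta}+16\,b_\lambda(\mu(a|x)),&a\notin H(x),\\[2ex]\dfrac{Q\,p_i(a|x)\Delta_f(x,a)^2}{64\lambda}+\dfrac{16\lambda}{Q\,p_i(a|x)},&a\in H(x).\end{cases}$$
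Averaging over $x$ and $f\sim w_i$,
$$\mathrm{gap}(w_i)\le\sum_fw_i(f)\Big(\frac{A_f}{2\eta}-g_f\Big)+16\,\mathbb E_\rho\Big[b_{k(m)+1}+\frac{\lambda k(m)}Q\Big].$$
With (6), this gives $G\le16\Phi+7\eta\le44\Phi$. Apply (1). ∎

## F Proof of Theorem 5

### F.1 A planted policy

Consider the following experiment. An index $J$ is uniform on $\{1,\dots,N\}$. Any number of logged steps is followed by $T+1$ online steps. The last online step has no call and serves to evaluate $\hat\pi$. Each step proceeds as follows.

1. Side information, independent of $J$ and the past, is revealed. It determines $\kappa\in\{2,\dots,K\}$ and $\delta\in[0,1/4]$. In a logged step it also determines the action $a$.
2. A uniform *advice vector* $\sigma\in\{1,\dots,\kappa\}^N$ is revealed. In an online step, the learner then chooses $a$ and whether to call.
3. The reward is Bernoulli. For $a<\kappa$, its mean is $\frac12+\delta\mathbf 1\{\sigma_J=a\}$. For $a\ge\kappa$, its law does not depend on $J$. Online, its mean is $\frac12+\frac\delta2$ for $a=\kappa$ and $\frac12$ for $a>\kappa$.

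The side information has the same law in all online steps. Let $\bar\delta$ be the online mean of $\delta$. Let $I$ be the sum of $\delta^2/\kappa$ over all steps in which a reward is observed and $a<\kappa$.

**Lemma 2.** Assume (A) and $\mathbb EI\le d/10^4$. In every online step, the learner's expected reward is at least $\bar\delta/12$ below that of the action $\sigma_J$.

*Proof.* We show that the posterior $w$ of $J$ stays spread out. Put
$$\omega=N^{-1/2},\qquad\varphi(z)=\frac{z^2}{z+\omega},\qquad\Psi=N^{-1/4}+\sum_j\varphi(w_j).$$
Initially $\Psi\le2N^{-1/4}$, and always $\sum_jw_j^2\le2\Psi$. The function $\varphi$ is nearly linear above $\omega$, which limits what the learner gains by testing a few likely indices.

*One observation.* Suppose a reward is observed for an action $a<\kappa$. Let $z_j=\mathbf 1\{\sigma_j=a\}$ and $p_a=\sum_jw_jz_j$. By Bayes' rule,
$$w_j'=w_j\frac{1\pm2\delta z_j}{1\pm2\delta p_a}\quad\text{with probability }\frac{1\pm2\delta p_a}2.$$
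Thus $\mathbb Ew_j'=w_j$, $w_j'\ge w_j/2$, and
$$\mathbb E(w_j'-w_j)^2=\frac{4\delta^2w_j^2(z_j-p_a)^2}{1-4\delta^2p_a^2}\le\frac{16}3\delta^2w_j^2(z_j+p_a^2).$$

Define $g_j=w_j^2\omega^2/(w_j+\omega)^3$ and $G_a=\sum_jg_jz_j$. Note that $g_j\le\min\{\varphi(w_j),\omega\}$. The derivative $\varphi''(z)=2\omega^2/(z+\omega)^3$ is at most $8\varphi''(w_j)$ for $z\ge w_j/2$. Taylor's theorem gives
$$\mathbb E\Psi'-\Psi\le43\,\delta^2(G_a+p_a^2\Psi).\tag{7}$$
All other observations leave the posterior unchanged.

*Logged steps.* Here $a$ is fixed before $\sigma$ is drawn. Averaging over $\sigma$ gives $\mathbb EG_a\le\Psi/\kappa$ and $\mathbb Ep_a^2\le\mathbb Ep_a=1/\kappa$. So the expected increase of $\Psi$ is at most $86\Psi\delta^2/\kappa$.

*Online steps.* Call $\sigma$ *typical* if $p_a\le5/(4\kappa)$ and $G_a\le2\Psi/\kappa$ for every $a\le\kappa$. For typical $\sigma$, the right side of (7) is at most $130\Psi\delta^2/\kappa$, whichever action is chosen.

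Hoeffding's inequality states that $\sum_jc_jz_j$ exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum_jc_j^2)$. We have $\sum_jw_j^2\le2\Psi$ and $\sum_jg_j^2\le\omega\Psi$. So, when $\Psi\le N^{-1/8}$, the probability that $\sigma$ is atypical is at most
$$K\exp\Big(-\frac{N^{1/8}}{16K^2}\Big)+K\exp\Big(-\frac{2N^{1/4}}{K^2}\Big)\le\frac1{100(T+1)}.\tag{8}$$
The last inequality holds by (A), for $C_0$ large enough.

*The whole path.* Let $I_t$ and $\Psi_t$ be the values after step $t$. By the bounds above,
$$S_t=\Psi_t\,e^{-130I_t}\,\mathbf 1\{\text{all online advice up to step }t\text{ is typical}\}$$
is a nonnegative supermartingale. If $\Psi$ ever exceeds $N^{-1/8}$, then one of three events occurs.

- An atypical online vector appears while $\Psi\le N^{-1/8}$. By (8), this has probability at most $0.01$.
- $I>d/2080$. By Markov's inequality, this has probability at most $0.208$.
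- $\sup_tS_t\ge N^{-1/8}N^{-1/16}$. By the maximal inequality for nonnegative supermartingales, this has probability at most $2N^{-1/16}\le0.01$.

Hence $\Psi\le N^{-1/8}$ throughout, with probability at least $3/4$.

*The shortfall.* Consider an online step that starts with $\Psi\le N^{-1/8}$, and condition on the past and the side information. The expected reward of $\sigma_J$ exceeds $\frac12$ by $\delta(1-\frac1{2\kappa})\ge\frac34\delta$. By (8), the learner's exceeds $\frac12$ by at most
$$\delta\,\mathbb E\max\{\tfrac12,\max_ap_a\}\le(\tfrac58+0.01)\delta.$$
On all other histories the shortfall is nonnegative, because $\sigma_J$ is an optimal action. Since $\delta$ is independent of the past, the expected shortfall is at least $\frac34\cdot0.115\,\bar\delta\ge\bar\delta/12$. ∎

In each construction below, the context contains $\sigma$ and the policies are $\pi_j(x)=\sigma_j$. We fix $c_1=1/500$.

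### F.2 Known logger

Let $\epsilon=\epsilon_{\rm kn}$, $\lambda=4d/\epsilon$ and $\zeta=\epsilon/(4Q)$. We treat $\zeta$ as the price of a call and define
$$v(m)=\min_{k\in\{0,\dots,K\},\,s\in[0,1]}\Big\{b_{k+1}+\frac{\lambda k}{Ts}+\zeta Ts\Big\}.$$
For each $k$, the best $s$ is $\min\{1,\sqrt{\lambda k/\zeta}/T\}$, so a measurable minimizer exists. Also $0<v\le b_1\le1$.

Let $\bar v=\mathbb Ev$. If $\bar v\le\epsilon/4$, the minimizers would satisfy $T\,\mathbb Es\le Q$ and $\Phi\le\epsilon/2$. This contradicts the definition of $\epsilon$. Hence $\bar v>\epsilon/4$.

Let $h(m)\ge1$ be the number of indices $j$ with $b_j\ge v/2$. In the definition of $v$, take $k=h$ and $s=\min\{1,v/(4\zeta T)\}$. Since $b_{h+1}<v/2$, we obtain $\lambda h/(Ts)\ge v/4$. Using $\lambda\zeta=d/Q$,
$$\frac{v^2}h\le\frac{4\lambda v}T+\frac{16d}Q.\tag{9}$$

Set
$$\kappa(m)=\min\{h+1,K\},\qquad\gamma=\frac{c_1\epsilon}{4\bar v}\le c_1,\qquad\delta(m)=\gamma v(m).$$
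Then $\kappa\ge h$ and $\gamma^2\lambda\bar v\le c_1^2d$.

The context is $x=(m,\sigma)$, with $m\sim\rho$ and $\sigma$ uniform on $\{1,\dots,\kappa(m)\}^N$. Let $\mu(a|x)=m_a$. In all steps, use the online reward means of Section F.1. This gives $N$ instances with profile $\rho$ and with common $P$ and $\mu$. The policy $\pi_j$ is greedy for the $j$th reward function.

For $a<\kappa$ we have $a\le h$, so $nm_a\le2\lambda/v$. The log therefore contributes
$$n\,\mathbb E\sum_{a<\kappa}\frac{m_a\delta^2}\kappa\le2\gamma^2\lambda\bar v\le2c_1^2d$$
to $\mathbb EI$. For the online part, sum the first term of (9) over all $T$ rounds and the second over the calls. This contributes at most $4\gamma^2\lambda\bar v+16\gamma^2d\le20c_1^2d$.

So $\mathbb EI\le22c_1^2d\le d/10^4$. Lemma 2 applies with $\bar\delta=c_1\epsilon/4$. The average over $J$ is at most the supremum over instances, which proves (a). ∎

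### F.3 Hiding the logging policy

Let $M$ be a random propensity vector, and let the reward means be functions of $(M,\sigma,J)$. In the *ideal model*, the context is $(y,\sigma)$, with $y$ uniform on $[0,1)$ and independent of $\sigma$. An independent copy of $M$ is drawn at every step. A true logging policy must be a function of the context, so we need the following lemma.

**Lemma 3.** For any fixed learner, the ideal model is a limit in total variation of mixtures of true instances. These instances share $P$ and $\Pi$, and in each of them $\mu(\cdot|x)$ has exactly the law of $M$.

*Proof.* Write $M=F(U)$, with $F$ measurable and $U$ uniform on $[0,1)$. Divide $[0,1)$ into $q$ equal intervals. Let $\psi$ permute the intervals uniformly at random and rotate each by an independent uniform amount. Each $\psi$ preserves Lebesgue measure. So $\mu(\cdot|y,\sigma)=F(\psi(y))$, with the corresponding reward means, is an instance of the required kind.

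Suppose the $n+T+1$ sampled values of $y$ lie in distinct intervals. Given these values, their images under $\psi$ are independent uniform points conditioned to lie in distinct intervals. So the joint law of the pairs $(y,\psi(y))$ is within total variation $(n+T+1)^2/q$ of that of independent uniform pairs. The rest of the interaction is generated from these pairs in the same way in both models. Let $q\to\infty$. ∎

Rewards and call counts are bounded. Hence a learner that respects the budget on true instances also respects it in the ideal model. Likewise, a lower bound on its shortfall against $\pi_J$ in the ideal model bounds $\sup R_T/T$ and $\sup e_T$ from below.

### F.4 Logged propensities

Let $\epsilon=\epsilon_{\rm lp}/4$, $\lambda=d/\epsilon$ and $k=\min\{K,\lfloor Q\epsilon^2/d\rfloor\}$. Since $d/\lambda+\lambda k/Q\le2\epsilon$, Definition 2 forces $\mathbb E\,\bar b_{k+1}\ge2\epsilon$. In particular $k<K$, so $k+1>Q\epsilon^2/d$. Set
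$$h=\min\{k+1,K-1\},\qquad\kappa=h+1\ge k+1,\qquad B=\mathbb E\,\bar b_h\ge2\epsilon,\qquad\gamma=\frac{c_1\epsilon}B\le c_1.$$

Obtain $M$ by drawing a vector from $\rho$ and permuting its first $h$ entries uniformly at random. The rewards are Bernoulli with means
$$\tfrac12+\gamma\,b_\lambda(M_a)\mathbf 1\{\sigma_J=a\}\quad(a\le h),\qquad\tfrac12+\tfrac{c_1\epsilon}2\quad(a=\kappa),\qquad\tfrac12\quad(a>\kappa).$$
We work in the ideal model, with $M$ revealed in logged steps and hidden in online steps.

For every $a\le h$, we have $\mathbb E\,b_\lambda(M_a)=B$. After averaging over the hidden $M$, the online steps are those of Section F.1 with $\delta=\gamma B=c_1\epsilon$. They contribute at most $Qc_1^2\epsilon^2/\kappa\le c_1^2d$ to $\mathbb EI$.

A logged step has side information $(y,M,a)$ and $\delta=\gamma b_\lambda(M_a)$. Since $nz\,b_\lambda(z)\le\lambda$, the log contributes
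$$\frac{n\gamma^2}\kappa\,\mathbb E\sum_{a\le h}M_a\,b_\lambda(M_a)^2\le\gamma^2\lambda B\le c_1^2d.$$

Lemma 2 applies with $\bar\delta=c_1\epsilon$, and Lemma 3 completes the proof of (b). ∎

## G Proof of Proposition 2

Take a vector with $\lfloor K/2\rfloor$ entries equal to $\frac1{2K}$, the same number equal to $\frac3{2K}$, and one entry $\frac1K$ if $K$ is odd. Let $M$ be a uniform permutation of it, and let $\kappa=K$. Put
$$\theta=\mathbb E\Big[\frac1{KM_a}-1\Big]=\frac{2\lfloor K/2\rfloor}{3K}\ge\frac29,\qquad\delta=c_1\min\{1,\sqrt{Kd/Q}\}.$$
Action $K$ has Bernoulli mean $\frac12+\frac\delta2$. Each action $a<K$ has Bernoulli mean
$$\frac12+\frac\delta\theta\Big(\frac1{KM_a}-1\Big)\mathbf 1\{\sigma_J=a\}.$$

We work in the ideal model, with $M$ always hidden. Since $\mathbb E[M_a(\frac1{KM_a}-1)]=0$, every logged reward with $a<K$ is a fair coin given $(y,\sigma,a,J)$. So the log is independent of $J$ and can be treated as the learner's own randomness.

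The online steps are those of Section F.1, and $\mathbb EI\le Q\delta^2/K\le c_1^2d$. Apply Lemma 2 with no logged steps, and then Lemma 3. ∎

## H Proof of Corollary 1

**Upper bounds.** Online mode gives the last row by (4). It also gives the other rows when $n<Q$. So assume $n\ge Q$. On $\mathcal C(u)$, every supported action has deficiency at most $2K\lambda/n$.

For the first row, let $k(m)$ be the number of zeros in $m$, and let $s\equiv Q/T$. Then
$$\Phi\le d/\lambda+\lambda(2K/n+u/Q).$$
Optimize $\lambda$ and apply Theorem 1 or Theorem 4.

For the second row, $\mathbb E\,\bar b_{k+1}\le u/(k+1)+2K\lambda/n$ for $k<K$, and it is zero for $k=K$. Take $k=\min\{K,\lfloor(u^2Q/d)^{1/3}\rfloor\}$ and optimize $\lambda$. This gives
$$\epsilon_{\rm lp}\le C\big((ud/Q)^{1/3}+\sqrt{Kd/n}\big).$$
Taking $k=K$ gives $\epsilon_{\rm lp}\le2\sqrt{Kd/Q}$. Apply Theorem 2.

**Lower bounds.** Take the profile with exactly $u$ zeros and all other entries equal to $1/(K-u)$.

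A design with $k<u$ has cost at least $1$. A design with $k\ge u$ has cost at least $2\sqrt{ud/Q}$. So $\epsilon_{\rm kn}\ge\min\{1,2\sqrt{ud/Q}\}$.

In the definition of $\epsilon_{\rm lp}$, the choice $k<u$ gives at least $1$, and $k=K$ gives at least $2\sqrt{Kd/Q}$. Every other $k$ gives at least
$$2\sqrt{kd/Q}+\frac u{2k}\ge3\Big(\frac{ud}{2Q}\Big)^{1/3}.$$

Proposition 1 supplies the term $\sqrt{Kd/(n+Q)}$ for both rates. Theorem 5 now gives the first two rows, including the case of a reward model. Proposition 2 gives the third. ∎
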